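\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fG}{\mathcal{G}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\fP}{\mathcal{P}}
\newcommand{\fX}{\mathcal{X}}
\newcommand{\fY}{\mathcal{Y}}
\newcommand{\fZ}{\mathcal{Z}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\eps}{\varepsilon}

\title{Decentralized Finite-Sum Minimax Optimization\\ in $(\kappa\sqrt{\chi})^{2/3}$ Rounds, with a Matching Unconditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
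\maketitle

\begin{abstract}
We consider decentralized minimax problems $\min_x\max_y\frac1m\sum_{i=1}^m f_i(x,y)$, where agent $i$ holds an average $f_i$ of $n$ smooth sample losses. In the strongly-convex-strongly-concave case, the best known methods use $\tilde\fO(\kappa\sqrt\chi)$ communication rounds in the worst case, where $\kappa$ is the condition number and $\chi$ is the inverse spectral gap of the network. This is optimal among methods that exchange linear combinations of gradients. We determine the complexity when only the length of a message is restricted. If a sample is about as long as a gradient, then $\tilde\fO(\sqrt\chi+(\kappa\sqrt\chi)^{2/3})$ rounds suffice on every network. On a path, with enough samples and in high enough dimension, every randomized protocol needs this many rounds up to logarithmic factors, whatever its messages encode and however much it computes. The bounds extend to every sample count, to every ratio of sample length to bandwidth, and to convex-concave problems. The lower bound rests on a new trade-off in communication complexity: two players who each hold $K$ random rotations of $\BR^M$, and apply them alternately to a vector, need $\Omega(K/\log M)$ messages or $\Omega(KM^2)$ bits.
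\end{abstract}

\section{Introduction}

Many learning tasks, including AUC maximization, distributionally robust training and policy evaluation, ask for a saddle point of an average of sample losses. When the samples are spread over a network and each agent talks only to its neighbors, a basic question is how many rounds of communication the task requires.

Luo and Ye~\cite{LY} studied smooth losses whose average is strongly-convex-strongly-concave. Their extragradient method MC-EG takes $\tilde\fO(\kappa\sqrt\chi)$ rounds, and their variance reduced method MC-SVRE saves computation at the price of more rounds. Later methods obtain the savings without the extra rounds~\cite{Kov,Chen}. The product $\kappa\sqrt\chi$ matches the lower bounds of~\cite{Bez,Kov} and is regarded as optimal. However, those lower bounds require each message to be a linear combination of gradients, whereas a link limits only the length of a message. The distinction is relevant to both experiments of~\cite{LY}. There, each loss is determined by one training sample, which is essentially no longer than the vectors sent in every round.

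In this paper, we find the round complexity when a message may be any bit string of a given length. Let $\Delta$ be the diameter of the network, $N=mn$ the number of samples, and $\sigma$ the length of a sample divided by the length of a message. Let $\kappa$ and $\bar\kappa\le\kappa$ be the condition numbers defined by the smoothness of a single loss and of the average. Up to logarithmic factors, the worst-case complexity in high dimension is
\begin{equation}\label{eq:Tstar}
T^*=\Delta+\min\big\{\bar\kappa\Delta,\ \ \sigma N,\ \ \sigma^{1/3}(\kappa\Delta)^{2/3}\big\}.
\end{equation}
The three terms of the minimum correspond to sending no samples, all samples, and a random subset of the samples. We attain $T^*$ on every connected network (Theorem~\ref{thm:upper}). We also prove that no protocol does better on a path, even for quadratic losses (Theorem~\ref{thm:lower}). This lower bound has no span or oracle assumption.

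For $\sigma\approx1$ and $\bar\kappa\approx\kappa$, the result improves the exponents of both $\kappa$ and $\chi$. For convex-concave problems it improves the dependence on the accuracy from $1/\eps$ to $\eps^{-2/3}$. The algorithm is assembled from known tools, and our main technical contribution is the lower bound.

\paragraph{Paper Organization}
Section~\ref{sec:setting} describes the problem and the communication model, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:upper} presents the algorithm and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Problem Setting and Preliminaries}\label{sec:setting}

The agents are the vertices of a connected undirected graph with $m\ge2$ vertices and diameter $\Delta$. They solve
\begin{equation}\label{prob}
\min_{x\in\fX}\max_{y\in\fY}\ f(x,y)\triangleq\frac1m\sum_{i=1}^m f_i(x,y),\qquad f_i(x,y)=\frac1n\sum_{j=1}^n F(x,y;\xi_{i,j}).
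\end{equation}
The sets $\fX\subseteq\BR^{d_x}$ and $\fY\subseteq\BR^{d_y}$ are closed and convex. The loss $F$ is public, and the samples $\xi_{i,j}\in\{0,1\}^s$ are initially known only to agent $i$.

We write $z=[x;y]$, $d=d_x+d_y$ and $\fZ=\fX\times\fY$, and let $\fP_\fZ$ be the Euclidean projection onto $\fZ$. The gradient operator of a sample is $g(z;\xi)=[\nabla_xF(z;\xi);-\nabla_yF(z;\xi)]$. Its average over all $N$ samples is $g(z)$. A saddle point is denoted by $z^*$.

\begin{asm}\label{asm:smooth}
Each $g(\cdot\,;\xi_{i,j})$ is $L$-Lipschitz on $\BR^d$, and $g$ is $\bar L$-Lipschitz with $\bar L\le L$.
\end{asm}

\begin{asm}\label{asm:cc}
The function $f$ is convex in $x$ and concave in $y$ on $\BR^d$.
\end{asm}

\begin{asm}\label{asm:scsc}
For some $\mu>0$, the function $f-\frac\mu2\|x\|^2+\frac\mu2\|y\|^2$ is convex-concave on $\BR^d$.
\end{asm}

\begin{asm}\label{asm:scale}
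We have $0\in\fZ$, $\|z^*\|\le1$, and $\|g(0;\xi_{i,j})\|\le G$ for all $i,j$, where $G\ge L$.
\end{asm}

As in~\cite{LY}, individual losses need not be convex-concave. Assumption~\ref{asm:scsc} makes $g$ strongly monotone with modulus $\mu$, and we set $\kappa=L/\mu$ and $\bar\kappa=\bar L/\mu$. Assumption~\ref{asm:scale} fixes the scale, which is necessary when bits are counted. The constant $G$ will appear only inside logarithms.

A \emph{$T$-round protocol with bandwidth $b\ge d$} works as follows. In each round, every agent sends $b$ bits to each neighbor. These bits may be any function of its samples, of the bits it has received, and of shared random coins. After round $T$, a designated agent outputs a point $\hat z$. The graph, the feasible set and the constants above are public. We put $\sigma=s/b$. A link that carries one vector per round has $b=\tilde\Theta(d)$, so $\sigma=\tilde\fO(1)$ when a sample consists of $\fO(d)$ numbers.

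Earlier bounds are stated for a symmetric gossip matrix $W$ supported on the graph, with $0\preceq W\preceq I$, $W\mathbf1=\mathbf1$ and $\chi=1/(1-\lambda_2(W))$. The Chebyshev polynomial argument of~\cite{CFM} gives $\Delta=\fO(\sqrt\chi\log m)$. On a path, the usual Laplacian gossip matrix has $\sqrt\chi=\Theta(\Delta)$. Hence $\Delta$ may be replaced by $\sqrt\chi$ in all our bounds, up to logarithms.

\section{Related Work}\label{sec:related}

Table~\ref{tab} compares the known round complexities for problem~(\ref{prob}) with ours. The lower bounds of~\cite{Bez,Kov} use the span model of~\cite{AS,Sca}, in which an agent can differentiate only its own losses. Our algorithm lies outside that model. Fewer rounds are also possible when the local Hessians are similar~\cite{BSRG,ZYL}, but we allow any placement of the samples. Tyurin~\cite{Tyu} studies decentralized optimization under bandwidth constraints on general graphs.

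Giving one machine a random subset of the data is a familiar device in distributed minimization~\cite{Lee,SPAG}. The work closest to our upper bound is that of Jin, Karmarkar, Sidford and Wang~\cite{JKSW}. They show that a variance reduced method can reuse the same samples in all its proximal subproblems. For Euclidean matrix games, balancing samples against full gradients gives them the exponent $2/3$ in matrix-vector complexity. We apply their idea to general saddle problems on a network. Our inner solver is that of Palaniappan and Bach~\cite{PB}, and we justify reuse by random rounding in the manner of Saks and Zhou~\cite{SZ}.

Lower bounds for optimization with arbitrary messages go back to Tsitsiklis and Luo~\cite{TL}; see also~\cite{VWW,DKS}. These works bound the total number of bits. The standard source of round lower bounds is pointer chasing~\cite{NW,Yeh}, and its transfer to networks by simulation is well established~\cite{NDP}. Langberg et al.~\cite{LLMR} treat matrix chains over $\mathbb F_2$ on a path, using the fact that such matrices restore the entropy of a vector. Rotations preserve distances, so an approximation to a vector survives them and a different argument is needed. Our way of dividing the information among the links of the chain follows the direct sum method of~\cite{BBCR}.

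\begin{table}[t]\centering
\caption{Communication rounds in the strongly-convex-strongly-concave case, for $\sigma=\tilde\Theta(1)$ and without logarithmic factors. The lower bounds are for worst-case networks.}\label{tab}\smallskip
\begin{tabular}{lll}\toprule
Result & Rounds & Reference\\\midrule
MC-SVRE & $(n+\kappa\sqrt n)\sqrt\chi$ & \cite{LY}\\
MC-EG & $\kappa\sqrt\chi$ & \cite{LY}\\
DIVERSE & $\bar\kappa\sqrt\chi$ & \cite{Chen}\\
Lower bound, span methods & $\bar\kappa\sqrt\chi$ & \cite{Bez,Kov}\\\midrule
Upper bound & $\sqrt\chi+\min\{\bar\kappa\sqrt\chi,\ N,\ \kappa^{2/3}\chi^{1/3}\}$ & Theorem~\ref{thm:upper}\\
Lower bound, all protocols & $\sqrt\chi+\min\{\bar\kappa\sqrt\chi,\ N,\ \kappa^{2/3}\chi^{1/3}\}$ & Theorem~\ref{thm:lower}\\\bottomrule
\end{tabular}
\end{table}

\section{Variance Reduction with Sample Exchange}\label{sec:upper}

Fix a breadth-first spanning tree rooted at the output agent. Algorithm~\ref{alg} sends $\tilde\fO(Q)$ random samples to the root once, where $1\le Q\le N$ is an integer parameter. The root then runs the proximal point method with regularization $L/\sqrt Q$. It solves each subproblem with the stored samples and logarithmically many full gradients. For a target accuracy $\eps\in(0,1/4]$, the parameters are
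\begin{equation}\label{eq:par}
\begin{gathered}
\beta=\frac L{\sqrt Q},\qquad \eta=\frac\beta{24L^2},\qquad \rho=1+\frac\beta\mu,\qquad S=\Big\lceil\rho\log\frac2\eps\Big\rceil,\\
h=\frac\eps{2\rho\sqrt d},\qquad \eps_1=\frac{\eps h}{S\sqrt d},\qquad J=\Big\lceil\log_2\frac{18}{\eps_1^2}\Big\rceil,\qquad \zeta=\frac{\beta\eps_1}4 .
\end{gathered}
\end{equation}

\begin{algorithm}[t]
\caption{Proximal Point Method with Sample Exchange}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $J$ batches of $24Q$ samples, uniformly and independently from all $N$ samples. Send them to the root. Set $c_0=0$.
\FOR{$k=0,\dots,S-1$}
\STATE $w=0$
\FOR{$r=1,\dots,J$}
\STATE The root obtains $v$ with $\|v-g(w)\|\le\zeta$ by a deterministic broadcast and aggregation.
\STATE Set $z=w$. For each sample $\xi$ of batch $r$ in turn, update\\
\qquad $z\leftarrow\fP_\fZ\big(z-\eta\,[\,v+g(z;\xi)-g(w;\xi)+\beta(z-c_k)\,]\big)$.
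\STATE Let $w$ be the projection of $z$ onto the ball of radius $3$ around $0$.
\ENDFOR
\STATE $c_{k+1}=h\lfloor w/h+o_k\rfloor$ coordinatewise, with a fresh uniform offset $o_k\in[0,1]^d$.
\ENDFOR
\STATE \textbf{Output:} $\hat z=\fP_\fZ(c_S)$.
\end{algorithmic}
\end{algorithm}

\subsection{Strongly-Convex-Strongly-Concave Case}

The analysis covers constrained and unconstrained problems together. For $c\in\BR^d$, let $p(c)$ be the unique $p\in\fZ$ such that $\langle g(p)+\beta(p-c),z-p\rangle\ge0$ for all $z\in\fZ$. Let $w(c)$ be the result of lines 3--8 with $c$ in place of $c_k$.

\begin{lem}\label{lem:inner}
Suppose Assumptions~\ref{asm:smooth}, \ref{asm:scsc} and~\ref{asm:scale} hold. If $c$ is fixed and $\|p(c)\|\le3$, then $\E\|w(c)-p(c)\|^2\le\eps_1^2$.
\end{lem}

The centers $c_k$ depend on the stored samples, so Lemma~\ref{lem:inner} does not apply to them directly. The rounding in line 9 removes this dependence with high probability.

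\begin{lem}\label{lem:outer}
Under the assumptions of Lemma~\ref{lem:inner}, Algorithm~\ref{alg} satisfies $\|\hat z-z^*\|\le\eps$ with probability at least $1-\eps$.
\end{lem}

The samples can be pipelined, so sending them takes $\tilde\fO(\Delta+\sigma Q)$ rounds. The full gradients take $\tilde\fO(\Delta+\kappa\Delta/\sqrt Q)$ rounds. Balancing these costs gives the upper bound.

\begin{thm}\label{thm:upper}
Suppose Assumptions~\ref{asm:smooth}, \ref{asm:scsc} and~\ref{asm:scale} hold. Let $\eps\in(0,1/4]$ and $\Lambda=\log(dNG/(\mu\eps))$. On every connected graph there is a protocol with $\fO(\Lambda^3T^*)$ rounds whose output satisfies $\|\hat z-z^*\|\le\eps$ with probability at least $1-\eps$.
\end{thm}

\begin{remark}
In Algorithm~\ref{alg}, each agent evaluates $\tilde\fO(n+n\kappa/\sqrt Q)$ sample gradients, and the root evaluates $\tilde\fO(Q+\kappa\sqrt Q)$ more. Up to logarithms the total never exceeds that of MC-EG, but we do not claim that it is optimal. The method discloses the drawn samples, so it does not apply when raw data must stay private.
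\end{remark}

\subsection{Convex-Concave Case}

Regularization gives a bound for the duality gap.

\begin{thm}\label{thm:upper-cc}
Suppose Assumptions~\ref{asm:smooth}, \ref{asm:cc} and~\ref{asm:scale} hold, $\fZ$ lies in the unit ball, and $0<\eps\le\bar L$. On every connected graph,
\begin{equation}\label{eq:cc}
\Delta+\min\big\{\bar L\Delta/\eps,\ \sigma N,\ \sigma^{1/3}(L\Delta/\eps)^{2/3}\big\}
\end{equation}
rounds, times a factor $\fO(\log^3(dNG/\eps))$, suffice to obtain $\max_{y\in\fY}f(\hat x,y)-\min_{x\in\fX}f(x,\hat y)\le\eps$ with probability at least $3/4$.
\end{thm}

\section{The Lower Bounds}\label{sec:lower}

\subsection{Rotation Chasing}\label{sec:chase}

Let $A_1,\dots,A_K,B_1,\dots,B_K$ be independent Haar matrices in $\SO(M)$. Define
\[
u_0=e_1,\qquad O_k=A_kB_k,\qquad u_k=O_ku_{k-1}.
\]
Alice holds $A=(A_k)_k$, Bob holds $B=(B_k)_k$, and each has private coins. They send $R$ messages from finite sets, in a fixed speaking order. We write $\Pi_t$ for the first $t$ messages and $\Pi=\Pi_R$. The protocol \emph{succeeds} if Bob outputs a unit vector $\hat u$ with $\E\langle\hat u,u_K\rangle^2\ge1/4$. Mutual information, in nats, is denoted by $\MI$.

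The players can pass the vector back and forth in $2K$ short messages, or Alice can send her whole input in $\tilde\fO(KM^2)$ bits. Up to logarithms, every protocol pays one of these two costs.

\begin{thm}\label{thm:chase}
There are absolute constants $c_0>0$ and $M_0$ such that, for $M\ge M_0$ and $K\ge2$, every successful protocol satisfies
\[
R+1\ge\frac{c_0K}{\log M}\qquad\text{or}\qquad \MI(A,B;\Pi)\ge c_0KM^2 .
\]
\end{thm}

The difficulty is that $\gamma M^2$ bits about a matrix can reveal about a $\gamma$ fraction of its action on any vector. A round-by-round induction loses this fraction at each step and stops working after $1/\gamma$ rounds. We instead bound the total loss at one link of the chain over all rounds.

For an $M\times M$ matrix $X$, let $\tau(X)=\operatorname{tr}(X)/M$, $|X|_2=\tau(X^\top X)^{1/2}$ and $|X|_1=\tau((X^\top X)^{1/2})$. The operator norm is $\|X\|$. Fix $\theta=10^{-3}$, and for $0\le t\le R$ and $0\le k\le K$ define
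\[
\fF_{t,k}=\sigma(\Pi_t,B,A_{>k}),\qquad X_{t,k}=I+\theta M\,\E[u_ku_k^\top\mid\fF_{t,k}].
\]
The matrix $X_{t,k}$ describes what Bob would know about $u_k$ at time $t$ if he were also given Alice's later matrices. We have $X_{t,k}\succeq I$, $\tau(X_{t,k})=1+\theta$, and
\begin{equation}\label{eq:tower}
X_{t,k}=\E\big[O_kX_{t,k-1}O_k^\top\mid\fF_{t,k}\big].
\end{equation}
The knowledge that Bob loses by not seeing $A_k$ is measured by
\[
\delta_{t,k}=\E\Phi(X_{t,k-1})-\E\Phi(X_{t,k}),\qquad \Phi(X)=\tau(X^{-1})+\tau(X\log X).
\]
The function $\Phi$ is convex and invariant under conjugation, so $\delta_{t,k}\ge0$. Since $0\le\Phi(X_{t,k})\le4\log M$, telescoping gives
\begin{equation}\label{eq:budget}
\sum_{k=1}^K\sum_{t=0}^R\delta_{t,k}\le4(R+1)\log M .
\end{equation}

We show that each link about which little is revealed uses a constant amount of this budget. Fix $k\ge2$, write $X_t=X_{t,k-1}$, and set
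\[
D_t=X_t^{1/2}\big(X_t^{-1}-X_{t-1}^{-1}\big),\qquad \bar D_t=\E\big[O_kD_tO_k^\top\mid\fF_{t,k}\big].
\]
Here $D_t$ is the progress that message $t$ makes on $u_{k-1}$, and $\bar D_t$ is the part of it that passes immediately to $u_k$. In the next three lemmas the protocol is successful and $M\ge M_0$. The first says that the total progress is large.

\begin{lem}\label{lem:progress}
We have $\theta/8\le\sum_{t=1}^R\E|D_t|_2^2\le\theta$.
\end{lem}

The second charges the progress that does not pass to the budget~(\ref{eq:budget}).

\begin{lem}\label{lem:gap}
For $1\le t\le R$, we have $\E|O_kD_tO_k^\top-\bar D_t|_2^2\le3(\delta_{t,k}+\delta_{t-1,k})$.
\end{lem}

The third is the main step. It says that little progress passes, however many messages are sent. Let
\[
\MI_k=\MI(A_k;\Pi\mid B_{<k},A_{>k})+\MI(B_k;\Pi\mid B_{<k},A_{>k}).
\]

\begin{lem}\label{lem:pass}
There is an absolute constant $\gamma>0$ such that $\MI_k\le\gamma M^2$ implies $\sum_{t=1}^R\E|\bar D_t|_2^2\le\theta/16$.
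\end{lem}

\subsection{Minimax Problems}\label{sec:reduction}

We embed the chain in a quadratic problem whose saddle point lists the vectors $u_k$. Each rotation is cut into $Q$ block diagonals, which go to different samples. A block diagonal has norm about $Q^{-1/2}$, so the smoothness bound allows $K\approx\kappa/\sqrt Q$. With the two players at opposite ends of a path, Theorem~\ref{thm:chase} forces about $\min\{\kappa\Delta/\sqrt Q,\ \sigma Q\}$ rounds.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let the graph be a path with $m\ge2$ agents. Let $n\ge1$, $2\le\bar\kappa\le\kappa$, $G=L$, $d_x=d_y$, $b\ge d$, and
\begin{equation}\label{eq:dim}
\min\{s,\ d^2/s\}\ge C\kappa^2\log d .
\end{equation}
Then there is a loss $F$, with every $F(\cdot\,;\xi)$ quadratic, $L$-smooth and $\mu$-strongly-convex-$\mu$-strongly-concave, for which the following holds. If a $T$-round protocol achieves $\|\hat z-z^*\|\le1/40$ with probability at least $3/4$ on every instance satisfying Assumptions~\ref{asm:smooth}, \ref{asm:scsc} and~\ref{asm:scale}, then
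\[
T\ge\frac{c\,T^*}{\log^{3/2}d}.
\]
This is true both for $\fZ=\BR^d$ and when $\fX$ and $\fY$ are the balls of radius $1/\sqrt2$ around $0$.
\end{thm}

For $s=\tilde\Theta(d)$, condition~(\ref{eq:dim}) asks only that $d=\tilde\Omega(\kappa^2)$. When $\sigma\ge\kappa\Delta$, the theorem shows that the classical bound $\bar\kappa\Delta$ holds for all protocols. The convex-concave bound is also tight, even for the weaker error measure used in~\cite{LY}.

\begin{thm}\label{thm:lower-cc}
Let $0<\eps\le\bar L/6400$, and consider the constrained setting of Theorem~\ref{thm:lower} with $\mu=3200\eps$. A protocol that achieves $f(\hat x,y^*)-f(x^*,\hat y)\le\eps$ with probability at least $3/4$ on all instances of Theorem~\ref{thm:upper-cc} needs at least $\Omega(\log^{-3/2}d)$ times the number of rounds in~(\ref{eq:cc}).
\end{thm}

\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case round complexity of decentralized finite-sum minimax optimization with messages of bounded length, up to logarithmic factors and in high dimension. When a sample is as long as a gradient, the product $\kappa\sqrt\chi$ is replaced by its $2/3$ power. Three questions remain open: the complexity on networks with wide cuts, the complexity for linear prediction losses (our hard losses have high rank), and whether the optimal number of rounds is compatible with the optimal number of gradient evaluations.

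\appendix
\bigskip\noindent
Appendix~\ref{app:lemmas} collects standard facts about matrices. Appendices~\ref{app:upper}, \ref{app:chase} and~\ref{app:reduction} contain the proofs for Sections~\ref{sec:upper}, \ref{sec:chase} and~\ref{sec:reduction}.

\section{Some Useful Lemmas}\label{app:lemmas}

\begin{lem}\label{lem:jensen}
Let $Y\succeq I$ be a bounded random matrix, $\fG$ a $\sigma$-field, and $\bar Y=\E[Y\mid\fG]$. Then
\begin{align}
\E\big[(Y^{-1}-\bar Y^{-1})\,Y\,(Y^{-1}-\bar Y^{-1})\mid\fG\big]&=\E[Y^{-1}\mid\fG]-\bar Y^{-1},\label{eq:inv}\\
\E\big|Y^{1/2}-\bar Y^{1/2}\big|_2^2&\le\E\tau(Y\log Y)-\E\tau(\bar Y\log\bar Y).\label{eq:ent}
\end{align}
\end{lem}
\begin{proof}
Expanding the product gives~(\ref{eq:inv}). For symmetric matrices $Y,Y'$ with orthonormal eigenpairs $(y_i,v_i)$ and $(y_j',v_j')$, and any functions $\phi,\psi$, we have
\begin{equation}\label{eq:overlap}
\tau(\phi(Y)\psi(Y'))=\sum_{i,j}p_{ij}\,\phi(y_i)\psi(y_j'),\qquad p_{ij}=\langle v_i,v_j'\rangle^2/M\ge0 .
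\end{equation}
Apply this to the scalar inequality $(\sqrt y-\sqrt{y'})^2\le y\log y-y\log y'-y+y'$ with $Y'=\bar Y$, and take expectations. This gives~(\ref{eq:ent}).
\end{proof}

\begin{lem}\label{lem:transport}
Let $M\ge3$, and let $\nu$ be a law on $\SO(M)$ with relative entropy $\KL(\nu)$ with respect to Haar measure. There is a coupling of $U\sim\nu$ with a Haar matrix $U'$ such that $\E|U-U'|_2\le C_0\sqrt{\KL(\nu)}/M$, where $C_0$ is an absolute constant.
\end{lem}
\begin{proof}
We follow~\cite{BG}. If $\phi$ is $1$-Lipschitz for the Frobenius norm, then $\Pr(\phi(U')\ge\E\phi(U')+r)\le e^{-(M-2)r^2/24}$ by~\cite[Theorem 5.17]{Mec}. Hence $\log\E e^{\lambda(\phi(U')-\E\phi(U'))}\le C'\lambda^2/M$ for all $\lambda$, with $C'$ absolute. The variational formula for relative entropy gives $\int\phi\,d\nu-\E\phi(U')\le2\sqrt{C'\KL(\nu)/M}$. Now apply Kantorovich duality and divide by $\sqrt M$.
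\end{proof}

\begin{lem}\label{lem:schur}
Let $M\ge5$ and $W\in\SO(M)$. Let $\Gamma=U^\top WU$ with $U$ Haar. The map $X\mapsto\E[\Gamma X\Gamma^\top]$ acts as a scalar on the skew-symmetric matrices, and as a scalar on the traceless symmetric matrices. Both scalars have modulus at most $2\tau(W)^2+2/M$.
\end{lem}
\begin{proof}
Both spaces are absolutely irreducible under conjugation by $\SO(M)$, and the law of $\Gamma$ is invariant under conjugation. By Schur's lemma, each scalar is the character at $W$ divided by the dimension. These ratios are
\[
\frac{(\operatorname{tr}W)^2-\operatorname{tr}(W^2)}{M^2-M}\qquad\text{and}\qquad\frac{(\operatorname{tr}W)^2+\operatorname{tr}(W^2)-2}{M^2+M-2},
\]
and $|\operatorname{tr}(W^2)|\le M$.
\end{proof}

\section{The Proof Details for Section~\ref{sec:upper}}\label{app:upper}

\subsection{The Proof of Lemma~\ref{lem:inner}}

Write $p=p(c)$ and $\hat g(z)=g(z)+\beta(z-c)$. Then $\hat g$ is $\beta$-strongly monotone and $p=\fP_\fZ(p-\eta\hat g(p))$. Let $e$ be the bracket in line 6 minus $\hat g(p)$, that is,
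\[
e=\big[g(z;\xi)-g(p;\xi)+\beta(z-p)\big]-\big[g(w;\xi)-g(p;\xi)-g(w)+g(p)\big]+\big[v-g(w)\big].
\]
Since $c$ is fixed, the current sample $\xi$ is independent of $(z,w,v)$. Averaging over it and using $\beta\le L$, we get
\begin{align*}
\E\|e\|^2&\le12L^2\|z-p\|^2+3L^2\|w-p\|^2+3\zeta^2,\\
\E\langle e,z-p\rangle&\ge\beta\|z-p\|^2-\zeta\|z-p\|\ge\tfrac34\beta\|z-p\|^2-\zeta^2/\beta .
\end{align*}
The projection is nonexpansive and $\eta L^2=\beta/24$. Hence the next iterate $z^+$ satisfies
\[
\E\|z^+-p\|^2\le\E\|z-p-\eta e\|^2\le(1-\eta\beta)\|z-p\|^2+\eta\beta\Big(\frac18\|w-p\|^2+\frac{3\zeta^2}{\beta^2}\Big).
\]
A batch has $24Q=1/(\eta\beta)$ steps, and $\exp(-1)+1/8<1/2$. Line 7 does not increase the distance to $p$. So the next anchor $w^+$ satisfies
\begin{equation}\label{eq:epoch}
\E\|w^+-p\|^2\le\tfrac12\|w-p\|^2+3\zeta^2/\beta^2 .
\end{equation}
After $J$ batches, the mean squared error is at most $9\cdot2^{-J}+6\zeta^2/\beta^2\le\eps_1^2$. \qed

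\subsection{The Proof of Lemma~\ref{lem:outer}}

Adding the variational inequalities for $p=p(c)$ and $z^*$ gives $(\mu+\beta)\|p-z^*\|^2\le\beta\langle c-z^*,p-z^*\rangle$. Thus $\|p(c)-z^*\|\le(1-1/\rho)\|c-z^*\|$.

Define an ideal sequence by $c_0^\circ=0$ and $c_{k+1}^\circ=h\lfloor p(c_k^\circ)/h+o_k\rfloor$. Rounding moves a point by at most $h\sqrt d$, so
\[
\|c_k^\circ-z^*\|\le(1-1/\rho)^k+\eps/2 .
\]
In particular, $\|p(c_k^\circ)\|\le3$ for all $k$, and $\|c_S^\circ-z^*\|\le\eps$.

The point $c_k^\circ$, the stored samples and the offset $o_k$ are independent. Two fixed points $w$ and $p$ are rounded differently with probability at most $\|w-p\|_1/h$. By Lemma~\ref{lem:inner}, the points $w(c_k^\circ)$ and $p(c_k^\circ)$ are therefore rounded differently with probability at most $\sqrt d\,\eps_1/h=\eps/S$. With probability at least $1-\eps$ this happens for no $k$. Induction then gives $c_k=c_k^\circ$ for all $k$. The final projection does not increase the error. \qed

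\subsection{The Proof of Theorem~\ref{thm:upper}}

We first implement the two communication steps. The drawn indices come from the shared coins. Concatenate the drawn samples into one string and cut it into pieces of $b$ bits. Each agent fills in the bits it owns and puts zeros elsewhere. In round $r+\Delta-l$, an agent at depth $l$ sends its parent the bitwise OR of piece $r$ over its subtree. Line 1 thus takes at most $\Delta+\lceil24QJ\sigma\rceil$ rounds.

For line 5, let $\delta=\zeta/(2L\sqrt d)$. The root broadcasts $w$, rounded to multiples of $\delta$. Each agent evaluates its local gradient operator there and rounds the result to multiples of $L\delta$. The results are summed exactly along the tree, and their average is within $\zeta$ of $g(w)$. All local gradients have norm at most $5G$, so each coordinate needs $\fO(\Lambda)$ bits. Since $b\ge d$, line 5 takes $\fO(\Lambda\Delta)$ rounds.

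We have $J=\fO(\Lambda)$ and $S=\fO(\rho\Lambda)$. Hence Algorithm~\ref{alg} takes $\fO(\Lambda^3(\Delta+\sigma Q+\kappa\Delta/\sqrt Q))$ rounds. It remains to treat each term of the minimum in~(\ref{eq:Tstar}).
\begin{itemize}
\item If the third term is smallest, then $Q^*=(\kappa\Delta/\sigma)^{2/3}$ lies in $[1,N]$. Take $Q=\lceil Q^*\rceil$.
\item If the second term is smallest, send all samples to the root in $\Delta+\lceil\sigma N\rceil$ rounds and solve the problem there.
\item If the first term is smallest, send no samples. Use $\beta=2\bar L$ in~(\ref{eq:par}) and replace line 6 by $z=\fP_\fZ(c_k-v/\beta)$. Since $p=\fP_\fZ(c_k-g(p)/\beta)$ for $p=p(c_k)$, we get $\|z-p\|\le\frac12\|w-p\|+\zeta/\beta$. So~(\ref{eq:epoch}) and both lemmas remain true, now with $\rho=1+2\bar\kappa$. \qed
\end{itemize}

\subsection{The Proof of Theorem~\ref{thm:upper-cc}}

Add $\frac\eps2(\|x\|^2-\|y\|^2)$ to every loss, and let $(x',y')$ be the new saddle point. For all $(x,y)\in\fZ$, we have $f(x',y)-f(x,y')\le\frac\eps2(\|x\|^2+\|y\|^2)\le\eps/2$. The duality gap of $f$ is $3G$-Lipschitz on $\fZ$, because $\|\nabla f\|\le2G$ there. Now apply Theorem~\ref{thm:upper} with accuracy $\eps/(6G)$ and with $(\mu,L,\bar L,G)$ replaced by $(\eps,2L,2\bar L,2G)$. \qed

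\section{The Proof Details for Section~\ref{sec:chase}}\label{app:chase}

We use the rectangle property of protocols. Given $\Pi_t$, Alice's input and coins are independent of Bob's. Moreover, a message from Bob does not change the conditional law of Alice's input. In particular, $D_t=0$ when Bob sends message $t$.

For fixed $k\ge2$, the sequence $X_t$ is a martingale for $(\fF_{t,k-1})_t$. It starts at $X_0=(1+\theta)I$, because $A_{k-1}$ is Haar. Equation~(\ref{eq:inv}) gives
\begin{equation}\label{eq:qv}
\E[D_t^\top D_t\mid\fF_{t-1,k-1}]=\E[X_t^{-1}-X_{t-1}^{-1}\mid\fF_{t-1,k-1}].
\end{equation}
Throughout, we assume $M_0\ge18/\theta^2$.

\subsection{The Proof of Lemma~\ref{lem:progress}}

By~(\ref{eq:qv}), the sum equals $\E\tau(X_R^{-1})-1/(1+\theta)$, which is at most $\theta$. By~(\ref{eq:tower}) and~(\ref{eq:inv}), we have $\E\tau(X_R^{-1})\ge\E\tau(X_{R,K}^{-1})$.

Let $\lambda$ be the largest eigenvalue of $\E[u_Ku_K^\top\mid\Pi,B]$. Bob's coins are independent of $A$ given $(\Pi,B)$, so success implies $\E\lambda\ge1/4$. Applying $1/x\ge2-x$ to all eigenvalues of $X_{R,K}$ except the largest gives
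\[
\tau(X_{R,K}^{-1})\ge1-1/M-\theta(1-\lambda).
\]
Since $1/(1+\theta)\le1-\theta+\theta^2$, the sum is at least $\theta/4-\theta^2-1/M\ge\theta/8$. \qed

\subsection{The Proof of Lemma~\ref{lem:gap}}

Let $Y_t=O_kX_tO_k^\top$ and $\bar Y_t=X_{t,k}=\E[Y_t\mid\fF_{t,k}]$. A conditional expectation minimizes the mean squared error. We may therefore replace $\bar D_t$ by the $\fF_{t,k}$-measurable matrix $\bar Y_t^{1/2}(\bar Y_t^{-1}-\bar Y_{t-1}^{-1})$. Subtracting it from $O_kD_tO_k^\top$ leaves
\[
Y_t^{1/2}(Y_t^{-1}-\bar Y_t^{-1})-Y_t^{1/2}(Y_{t-1}^{-1}-\bar Y_{t-1}^{-1})+(Y_t^{1/2}-\bar Y_t^{1/2})(\bar Y_t^{-1}-\bar Y_{t-1}^{-1}).
\]
We have $\|\bar Y_t^{-1}-\bar Y_{t-1}^{-1}\|\le1$. By Lemma~\ref{lem:jensen}, the mean squares of the first and third terms add up to at most $\delta_{t,k}$.

In the second term, the bracket is $\fF_{t-1,k-1}$-measurable and $\E[Y_t\mid\fF_{t-1,k-1}]=Y_{t-1}$. By~(\ref{eq:inv}), its mean square is $\E\tau(Y_{t-1}^{-1})-\E\tau(\bar Y_{t-1}^{-1})\le\delta_{t-1,k}$. The squared norm of a sum of three terms is at most three times the sum of their squared norms, which proves the lemma. \qed

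\subsection{The Proof of Lemma~\ref{lem:pass}}

Let $\fG_t=\sigma(\Pi_t,B_{<k},A_{>k})$, and let $\nu_t$ be the law of $A_k$ given $\fG_t$. The rectangle property has three consequences.
\begin{enumerate}
\item[(i)] The law of $A_k$ given $\fF_{t,k}$ is also $\nu_t$.
\item[(ii)] $D_t=D_t(A_k)$ for a $\fG_t$-measurable function $D_t(\cdot)$. Indeed, $u_{k-1}$ depends only on $(A_{<k},B_{<k})$, and the law of $A_{<k}$ given $\fF_{t,k-1}$ depends only on $(\Pi_t,A_{\ge k})$.
\item[(iii)] If Alice sends message $t$, then it is independent of $B_k$ given $\fG_{t-1}$.
\end{enumerate}
Let $\nu'$ be the law of $B_k$ given $\fG_R$. The hypothesis says that $\E\,\KL(\nu_R)+\E\,\KL(\nu')\le\gamma M^2$.

\paragraph{Step 1: the total progress is spread over all directions.}
Define
\[
V_t=\E[D_t^\top D_t\mid\fG_{t-1}],\qquad V=\sum_tV_t,\qquad m_t=\E[|D_t|_2^2\mid\fG_t].
\]
By~(\ref{eq:qv}), we have $\E[\sum_{r\ge t}V_r\mid\fG_{t-1}]\preceq I$ and $\E[\sum_{r>t}m_r\mid\fG_t]\le1$. Also $m_t\le2$, since $|D_t|_2^2\le\tau(X_t)$. Using Lemma~\ref{lem:progress}, we obtain
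\begin{equation}\label{eq:L2}
\E|V|_2^2\le2\sum_t\E\,\tau\Big(V_t\sum_{r\ge t}V_r\Big)\le2\theta\le1,\qquad \E\Big(\sum_tm_t\Big)^2\le4\sum_t\E m_t\le1 .
\end{equation}

\paragraph{Step 2: the traces are small.}
Let $\psi_t=\tau(X_t^{-1/2})$, which lies in $[1-\theta/2,1]$. Set
\[
e_t=2(\psi_t-\psi_{t-1})-\tau(D_t)=\psi_t-2\psi_{t-1}+\tau(X_t^{1/2}X_{t-1}^{-1}).
\]
Let $x_i\ge1$ and $y_j\ge1$ be the eigenvalues of $X_t^{1/2}$ and $X_{t-1}^{1/2}$. By~(\ref{eq:overlap}),
\[
0\le e_t=\sum_{i,j}p_{ij}\frac{(x_i-y_j)^2}{x_iy_j^2}\le\sum_{i,j}p_{ij}\big[(x_i^2-1)+(y_j^2-1)\big]=2\theta .
\]
Operator concavity of the square root gives $\E[X_t^{1/2}\mid\fF_{t-1,k-1}]\preceq X_{t-1}^{1/2}$. Hence
\[
0\le\E[e_t\mid\fF_{t-1,k-1}]\le\E[\psi_t-\psi_{t-1}\mid\fF_{t-1,k-1}].
\]
It follows that $\sum_t\E e_t^2\le2\theta\cdot\theta/2=\theta^2$. It also follows that $\psi_t-1+\theta/2$ is a submartingale with values in $[0,\theta/2]$, so $\sum_t\E(\psi_t-\psi_{t-1})^2\le\theta^2/4$. Together these give
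\begin{equation}\label{eq:trace}
\sum_t\E\,\tau(D_t)^2\le4\theta^2 .
\end{equation}

\paragraph{Step 3: reduction to one function of $B_k$.}
For a matrix $D$, let $P$ project onto the right singular vectors whose singular values exceed $|D|_2/\theta$. Then $\tau(P)\le\theta^2$. We split $D$ into a low-rank part, a flat part and a scalar part:
\[
D=D^{\rm lo}+D^{\rm fl}+\alpha I,\qquad D^{\rm lo}=DP,\qquad \alpha=\tau(D-DP).
\]
These parts satisfy
\[
(D^{\rm lo})^\top D^{\rm lo}\preceq D^\top D,\qquad \tau(D^{\rm fl})=0,\qquad |D^{\rm fl}|_2\le|D|_2,\qquad \|D^{\rm fl}\|\le2|D|_2/\theta,
\]
and $|\alpha|\le|\tau(D)|+\theta|D|_2$. By~(\ref{eq:trace}) and Lemma~\ref{lem:progress}, the scalar parts $\alpha_t$ of the matrices $D_t$ satisfy $\sum_t\E\alpha_t^2\le10\theta^2$.

For $a,a',U\in\SO(M)$, write $W=a^\top a'$ and $\Gamma=U^\top WU$. Every bounded matrix-valued function $Z(\cdot)$ satisfies
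\begin{equation}\label{eq:replica}
\Big|\int aUZ(a)U^\top a^\top\,d\nu_t(a)\Big|_2^2=\iint\tau\big(Z(a)^\top\Gamma Z(a')\Gamma^\top\big)\,d\nu_t(a)\,d\nu_t(a').
\end{equation}
Since $\Gamma$ is orthogonal, the integrand is at most $|Z(a')\Gamma^\top Z(a)^\top|_1$. We use this upper bound for the low-rank part only. With $D=D_t(a)$ and $\tilde D=D_t(a')$, define
\begin{align*}
H_t(U;a,a')&=\big|\tilde D^{\rm lo}\,\Gamma^\top(D^{\rm lo})^\top\big|_1+\tau\big((D^{\rm fl})^\top\Gamma\tilde D^{\rm fl}\,\Gamma^\top\big),\\
\varphi(U)&=\sum_t\E\Big[\iint H_t(U;a,a')\,d\nu_t(a)\,d\nu_t(a')\ \Big|\ \fG_{t-1}\Big].
\end{align*}
Here $U$ is held fixed in the conditional expectation, so $\varphi$ is a $\fG_R$-measurable function on $\SO(M)$.

By (i) and (ii), $\bar D_t$ is the integral on the left of~(\ref{eq:replica}) with $Z=D_t$ and $U=B_k$. Only Alice's messages contribute. By (iii), we may average over each such message with $B_k$ held fixed. Applying~(\ref{eq:replica}) to the low-rank and flat parts therefore gives
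\begin{equation}\label{eq:phi}
\sum_t\E|\bar D_t|_2^2\le3\,\E\varphi(B_k)+30\theta^2 .
\end{equation}

\paragraph{Step 4: the Haar mean of $\varphi$ is small.}
Fix $a$ and $a'$, let $U$ be Haar, and put $\lambda=2\tau(W)^2+2/M$. By Lemma~\ref{lem:schur}, the second term of $H_t$ has mean at most $\lambda|D|_2|\tilde D|_2$.

The first term is at most $|\tilde D^{\rm lo}\Gamma^\top P|_2\,|D|_2$, where $P$ is the projector associated with $D$. Put $Z=(\tilde D^{\rm lo})^\top\tilde D^{\rm lo}$. Lemma~\ref{lem:schur} gives
\[
\E_U|\tilde D^{\rm lo}\Gamma^\top P|_2^2=\tau\big(P\,\E_U[\Gamma Z\Gamma^\top]\big)\le\tau(P)\tau(Z)+\lambda\big|\tau(PZ)-\tau(P)\tau(Z)\big|\le(\theta^2+\lambda)|\tilde D|_2^2 .
\]
Since $\lambda\le4$ and $M\ge18/\theta^2$, we conclude that
\[
\E_UH_t\le(\theta+3\sqrt\lambda)\,|D|_2|\tilde D|_2\le\big(2\theta+5|\tau(W)|\big)\,|D|_2|\tilde D|_2 .
\]
By Cauchy--Schwarz, the integral of this bound over $a$ and $a'$ is at most $(2\theta+5\omega_t)m_t$, where
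\[
\omega_t=\Big(\iint\tau(a^\top a')^2\,d\nu_t\,d\nu_t\Big)^{1/2}=\frac1M\big\|\E[A_k\otimes A_k\mid\fG_t]\big\|_F .
\]
The process $\omega_t$ is the norm of a martingale, so $\E[\omega_tm_t]\le\E[\omega_Rm_t]$.

For fixed $a'$, the function $a\mapsto|\tau(a^\top a')|$ is bounded by $1$ and is $1$-Lipschitz for $|\cdot|_2$. Its Haar mean is at most $1/M$, because $\E(\operatorname{tr}U)^2=1$. Lemma~\ref{lem:transport} then gives $\E\omega_R^2\le1/M+C_0\sqrt\gamma$. With~(\ref{eq:L2}), we obtain
\begin{equation}\label{eq:mean}
\E\int\varphi(U)\,dU\le2\theta^2+5\big(1/M+C_0\sqrt\gamma\big)^{1/2}.
\end{equation}

\paragraph{Step 5: $\varphi(B_k)$ is close to the Haar mean.}
For $U_1,U_2\in\SO(M)$, put $Y=U_1-U_2$. Then $\|Y\|\le2$ and
\[
(\Gamma_1-\Gamma_2)^\top=U_1^\top W^\top Y+Y^\top W^\top U_2 .
\]
Replacing $U_1$ by $U_2$ changes the first term of $H_t$ by at most
\[
|\tilde D|_2\,|YD^\top|_2+|Y\tilde D^\top|_2\,|D|_2 .
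\]
After averaging and summing over $t$, Cauchy--Schwarz bounds this by
\[
2\,\tau(V)^{1/2}\,\tau(YVY^\top)^{1/2}\le2\,|V|_2^{1/2}\big(2|V|_2|Y|_2\big)^{1/2}.
\]
The second term of $H_t$ changes by at most
\[
2\,|D^{\rm fl}|_2\,\|\tilde D^{\rm fl}\|\,|\Gamma_1-\Gamma_2|_2\le8\,|D|_2|\tilde D|_2|Y|_2/\theta,
\]
and this sums to at most $8\tau(V)|Y|_2/\theta$. Since $|Y|_2\le2$, we get
\[
|\varphi(U_1)-\varphi(U_2)|\le\frac{15}\theta\,|V|_2\,|U_1-U_2|_2^{1/2}.
\]
Now condition on $\fG_R$, which fixes $\varphi$ and $V$, and apply Lemma~\ref{lem:transport} to $\nu'$. Jensen's inequality, Cauchy--Schwarz and~(\ref{eq:L2}) give
\begin{equation}\label{eq:shift}
\E\varphi(B_k)-\E\int\varphi(U)\,dU\le\frac{15}\theta\,\E\Big[|V|_2\big(C_0\sqrt{\KL(\nu')}/M\big)^{1/2}\Big]\le\frac{15}\theta\big(C_0\sqrt\gamma\big)^{1/2}.
\end{equation}

Combining~(\ref{eq:phi}), (\ref{eq:mean}) and~(\ref{eq:shift}) yields
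\[
\sum_t\E|\bar D_t|_2^2\le36\theta^2+15\big(1/M+C_0\sqrt\gamma\big)^{1/2}+\frac{45}\theta\big(C_0\sqrt\gamma\big)^{1/2}.
\]
We have $36\theta^2<\theta/16$. So the right side is at most $\theta/16$ when the absolute constants $\gamma$ and $1/M_0$ are small enough. \qed

\subsection{The Proof of Theorem~\ref{thm:chase}}

The matrices are independent, so conditioning on more of them can only increase each term of $\MI_k$. The chain rule gives
\[
\sum_k\MI_k\le\sum_k\MI(A_k;\Pi\mid B,A_{>k})+\sum_k\MI(B_k;\Pi\mid A,B_{<k})\le2\,\MI(A,B;\Pi).
\]
Suppose $\MI(A,B;\Pi)\le\gamma KM^2/8$. Then at least $K-1-K/4\ge K/4$ indices $k\ge2$ have $\MI_k\le\gamma M^2$. For each of them, Lemmas~\ref{lem:progress}--\ref{lem:pass} give
\[
\frac\theta8\le\sum_t\E|D_t|_2^2=\sum_t\E|\bar D_t|_2^2+\sum_t\E|O_kD_tO_k^\top-\bar D_t|_2^2\le\frac\theta{16}+6\sum_{t=0}^R\delta_{t,k}.
\]
Summing over these indices and using~(\ref{eq:budget}), we get $K\theta/384\le4(R+1)\log M$. The theorem follows with $c_0=\min\{\gamma/8,\theta/1536\}$. \qed

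\section{The Proof Details for Section~\ref{sec:reduction}}\label{app:reduction}

\subsection{The Proof of Theorem~\ref{thm:lower}}

Number the agents along the path so that the output agent has index at least $(m+1)/2$. Let $a=\lceil m/4\rceil$. The first $a$ agents belong to Alice and the last $a$ to Bob. The two groups are at distance $\Delta'=m-2a+1\ge\Delta/2$, and the output agent is at distance at least $\Delta/4$ from Alice's group. Every saddle point used below has norm less than $1/\sqrt2$, so the proof covers both choices of $\fZ$.

\paragraph{Step 1: the additive term.}
Let $F_0=\frac\mu2(\|x\|^2-\|y\|^2)$. We include $F_0$ and $F_0\pm\mu x_1/2$ among the losses $F(\cdot\,;\xi)$. Give all of Alice's samples the loss $F_0\pm\mu x_1/2$ with a common sign, and give all other samples $F_0$. The two possible saddle points are $a/m\ge1/4$ apart. In fewer than $\Delta/4$ rounds the output cannot depend on the sign. Hence $T\ge\Delta/4$.

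\paragraph{Step 2: parameters.}
Let $Q^*=(\kappa\Delta/\sigma)^{2/3}$ and $Q=\max\{1,\min\{na,\lfloor Q^*\rfloor\}\}$. We will show that
\begin{equation}\label{eq:goal}
T=\Omega\big(\log^{-3/2}d\big)\cdot\min\big\{\bar\kappa\Delta,\ \kappa\Delta/\sqrt Q,\ \sigma Q\big\}.
\end{equation}
If $Q^*<1$, this minimum equals $\bar\kappa\Delta$. Otherwise $\kappa\Delta/\sqrt Q\ge\sigma Q\ge\frac14\min\{\sigma N,\sigma Q^*\}$. So~(\ref{eq:goal}) and Step 1 imply the theorem.

For a small absolute constant $c_1\le1$, put
\[
K=\Big\lfloor\min\Big\{\frac{\bar\kappa}{10},\ \frac{c_1\kappa}{\sqrt{Q\log d}}\Big\}\Big\rfloor .
\]
If $K<6\log d/c_0$, then~(\ref{eq:goal}) already follows from Step 1. Assume the contrary, so that $K\ge2$ and $KQ\le\kappa^2$. Set
\[
w=\lceil\log_2(160d)\rceil,\qquad M'=\max\{\lceil M_0\rceil,\lceil2s/d\rceil\},\qquad M=QM',\qquad p=\Big\lfloor\frac s{3KQM'^2w}\Big\rfloor .
\]
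For $C$ large enough, condition~(\ref{eq:dim}) gives $p\ge1$. Consequently,
\begin{equation}\label{eq:sizes}
4KMp\le d\qquad\text{and}\qquad pKM^2\ge\frac{sQ}{6w}.
\end{equation}

\paragraph{Step 3: the objective.}
The instance consists of $p$ independent chains. Unused coordinates appear only in $F_0$. One chain has blocks $z_0,\dots,z_{4K-1}\in\BR^M$, with the even blocks in $x$ and the odd blocks in $y$. Its links are independent Haar rotations $U_1,\dots,U_{4K-1}$. Bob holds $B_k=U_{2k-1}$ and Alice holds $A_k=U_{2k}$.

Let $\lambda=1/(4\sqrt{Kp})$ and consider the operator
\begin{equation}\label{eq:op}
g^\circ(z)_l=\mu\Big(z_l-(4K-l)\,U_lz_{l-1}+(4K-l-1)\,U_{l+1}^\top z_{l+1}\Big),\qquad 0\le l<4K .
\end{equation}
Here $U_0z_{-1}$ stands for the constant vector $\lambda e_1$, and the last term is absent for $l=4K-1$. The coupling is skew-symmetric and joins even blocks to odd ones. Hence $g^\circ$ is the gradient operator of $F_0$ plus a bilinear term and a linear term.

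By substitution, $g^\circ$ vanishes at the point $z^\circ$ with $z_l^\circ=\lambda U_l\cdots U_1e_1$. In particular, $z_{2k}^\circ=\lambda u_k$. Over all $p$ chains we have $\|z^\circ\|=1/2$ and $\|g^\circ(0)\|=\mu\sqrt K\le L$.

The actual operator $g$ is obtained by rounding every entry of every $U_l$ to a multiple of $1/(40d)$. This changes $U_l$ by at most $M/(40d)$ in operator norm. The operator $g$ is $\mu$-strongly monotone and $10K\mu$-Lipschitz, and $10K\mu\le\bar L$. Its zero $z^*$ satisfies
\begin{equation}\label{eq:pert}
\|z^*-z^\circ\|\le\frac{\|g(z^\circ)\|}\mu\le8K\cdot\frac M{40d}\cdot\frac12\le\frac1{40}.
\end{equation}

\paragraph{Step 4: the samples.}
View each rounded link as a $Q\times Q$ array of $M'\times M'$ blocks. Assign color $q\in\{0,\dots,Q-1\}$ to the blocks whose row and column indices differ by $q$ modulo $Q$. A sample of color $q$ for a player lists the blocks of color $q$ in all of that player's links. With a header of $w$ bits, it uses at most $w+2KpQM'^2w\le s$ bits.

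Each player receives $r=\lfloor na/Q\rfloor\ge N/(8Q)$ samples of each color. The operator of such a sample is~(\ref{eq:op}), with the listed blocks multiplied by $N/r$ and all other blocks set to zero. The constant term is kept. All remaining samples are \emph{neutral}, meaning that they list no blocks. The average of all $N$ operators is $g$, and every loss is quadratic and $\mu$-strongly-convex-$\mu$-strongly-concave.

We now check smoothness. For fixed unit vectors $v,v'$ and a Haar matrix $U$, we have $\Pr(|\langle v,Uv'\rangle|>t)\le2e^{-Mt^2/2}$. Taking $1/4$-nets shows that a fixed $M'\times M'$ block has norm above $2t$ with probability at most $2\cdot81^{M'}e^{-Mt^2/2}$. There are at most $d^2$ blocks, and rounding changes each by at most $1/Q$ in norm. So with probability at least $0.99$, all rounded blocks have norm at most $C_1\sqrt{\log d/Q}$, where $C_1$ is absolute.

On this event, consider the coupling of one sample. Its links join disjoint pairs of blocks $z_{l-1},z_l$, and a color meets each row and column of the array once. Its norm is therefore at most
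\[
8Q\cdot4K\mu\cdot C_1\sqrt{\log d/Q}\le32C_1c_1L\le L/2
\]
for $c_1$ small enough. Since $\mu\le L/2$, every loss is $L$-smooth. We let $F$ treat a string as neutral if it is malformed or violates the bound on the block norms. Then all $F(\cdot\,;\xi)$ have the stated properties. With probability at least $0.99$, the random instance has operator $g$ and satisfies all the assumptions.

\paragraph{Step 5: simulation.}
By averaging, we can fix the shared coins so that, with probability at least $0.74$ over the rotations, the instance is valid and $\|\hat z-z^*\|\le1/40$. In that case~(\ref{eq:pert}) gives $\|\hat z-z^\circ\|\le1/20$.

Alice and Bob simulate the protocol in phases of $\Delta'$ rounds. At the start of a phase, each knows the states of his or her own agents and of the middle agents. This holds initially, because the middle samples are neutral.

During the phase, the bits sent from agent $a$ to agent $a+1$ depend only on the starting states within distance $\Delta'-1$ of agent $a$. Alice can therefore compute them, and she sends them to Bob. Bob does the same for the edge leaving his group. Each can then update his or her own agents and the middle agents. The transcript $\Pi$ has $R=2\lceil T/\Delta'\rceil$ messages and $2bT$ bits, and at the end Bob knows $\hat z$.

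\paragraph{Step 6: extracting one chain.}
For each chain and each $k$ with $K\le k<2K$, let $\hat u_k$ be the unit vector in the direction of $\hat z_{2k}$, chosen arbitrarily if $\hat z_{2k}=0$. The error $1-\langle\hat u_k,u_k\rangle^2$ is at most $1$, and also at most $\|\hat z_{2k}/\lambda-u_k\|^2$.

When $\|\hat z-z^\circ\|\le1/20$, the average error over these $pK$ pairs is at most $1/(400pK\lambda^2)=0.04$. Its expectation is thus at most $0.04+0.26=0.3$. By Markov's inequality, at least $60\%$ of the pairs satisfy $\E\langle\hat u_k,u_k\rangle^2\ge1/4$.

The chains are independent, so their mutual informations with $\Pi$ sum to at most $2bT$. At least half of the chains therefore have mutual information at most $4bT/p$. Choose a pair with both properties.

Regard the other chains, and the links of this chain after $U_{2k}$, as private coins of their owners. We obtain a successful protocol for rotation chasing of length $k\ge K$. Theorem~\ref{thm:chase} gives
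\[
\frac{2T}{\Delta'}+3\ge\frac{c_0K}{\log d}\qquad\text{or}\qquad\frac{4bT}p\ge c_0KM^2 .
\]
In the first case $T\ge c_0K\Delta'/(4\log d)$, because $K\ge6\log d/c_0$. In the second case~(\ref{eq:sizes}) gives $T\ge c_0\sigma Q/(24w)$. Either bound implies~(\ref{eq:goal}). \qed

\subsection{The Proof of Theorem~\ref{thm:lower-cc}}

The constrained instances of Theorem~\ref{thm:lower} satisfy the assumptions of Theorem~\ref{thm:upper-cc}. Strong convexity and concavity give
\[
f(\hat x,y^*)-f(x^*,\hat y)\ge\frac\mu2\|\hat z-z^*\|^2 .
\]
With $\mu=3200\eps$, an error of at most $\eps$ forces $\|\hat z-z^*\|\le1/40$. Theorem~\ref{thm:lower} now applies with $\kappa=L/(3200\eps)$ and $\bar\kappa=\bar L/(3200\eps)$. \qed

\end{document}
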